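# Dimension-Free Scenario Grouping for Supermodular Recourse with Independent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouping scenarios strengthens the nonanticipative relaxation of a stochastic program, but the standard guarantee for integer programs needs groups that grow with the number of first-stage variables. We show that groups of constant size suffice when the random parameters are independent, each has a fixed number of equally likely values, and the cost is supermodular in them. Network recourse with random supplies and demands is supermodular, and the first-stage feasible set may be arbitrary. If $R$ bounds the range of the cost of each decision over the scenarios, then the worst-case gap of the best partition into groups of size at most $P$ is $\Theta(R/\sqrt{\log P})$. The upper bound uses one partition for all costs and no multipliers. The lower bound allows both to be optimized. In contrast, random groups can leave a gap of order $R$ even when their size is a fixed power of the number of scenarios. For monotone supermodular costs and general independent marginals, with scenarios shared among groups, we also determine the required group size up to a constant in the exponent. Finally, solving a single sampled group gives a solution that is near-optimal in expectation.

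## 1 Introduction

A scenario decomposition bound for a two-stage stochastic program lets each scenario choose its own first-stage decision. The bound improves if scenarios are placed in groups whose members must agree. Ryan, Ahmed, Dey and Rajan [18] proposed to optimize these groups under a size limit. In their experiments, small optimized groups were much stronger than random ones. This raises two questions. How large must optimal groups be to nearly close the gap? How much larger must random groups be?

We answer both questions for programs with independent parameters and a cost that is supermodular in those parameters. The class includes capacitated facility location with splittable demands and single-commodity network design, with penalties for unmet demand. Nothing is assumed about how the cost depends on the first-stage decision. Errors are measured against $R$, the largest range of the cost of one decision over the scenarios.

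Suppose each of $d$ parameters has $r$ equally likely values, so there are $K=r^d$ scenarios. We partition them into groups of size $r^{O(r/\varepsilon^2)}$ that leave a gap of at most $\varepsilon R$ (Theorem 3). This size is independent of $d$, of $K$ and of the first-stage feasible set. For fixed $r$, the order of the exponent is optimal (Theorem 6). Random groups can leave a gap of order $R$ at every size up to $K^{0.09}$ (Theorem 7). Neither independence nor supermodularity can be dropped (Proposition 8).

We then allow general finite marginals and let a scenario's probability be shared among groups. Suppose the cost is also monotone and each parameter takes its cheapest value with probability at least $p$, where $p\le1/2$. For small $\varepsilon$, the worst-case size needed is $(1/p)^{\Theta(1/\varepsilon^2)}$ (Theorems 5 and 6). One sampled group also yields a solution with expected excess cost at most $\varepsilon R$ (Proposition 9). For simple recourse with nonnegative coefficients and $r$ equally likely values, size $O(\varepsilon^{-2}\log(r/\varepsilon))$ suffices, with a Lipschitz bound in place of $R$ (Proposition 10).

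The rest of this section discusses earlier work on group bounds and the sources of our techniques.

Group bounds go back to Birge [3] and were developed into hierarchies in [15, 19]; see [16] for a recent survey. Crainic, Hewitt and Rei [7] compare groups of similar and of dissimilar scenarios. Dey, Molinaro and Wang [8] give data-independent guarantees for packing and covering problems in terms of the number of groups.

A random group is essentially a sample average approximation [17]. With $n$ binary first-stage variables, size $O(n/\varepsilon^2)$ suffices for such a group [12]. Theorem 7 shows that the dependence on $n$ is tight up to a logarithm even in our class. Antithetic and Latin hypercube sampling have been studied as ways to reduce this bias [10]. We know of no earlier grouping or sampling scheme for this class whose size is independent of both $n$ and $d$.

Our main tool is the classical fact that comonotone dependence maximizes the expectation of a supermodular function [14, 20]. It underlies distributionally robust models with supermodular costs [2, 13]. The closest use of it is by Buchbinder and Feldman [5]. They derandomize submodular maximization by switching a constant number of blocks on and off, with blocks chosen for the given function. Adamczyk, Ueltzen and Vondrák [1] use related comparison inequalities in constructing universal sets for submodular functions.

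The new ingredient here is a family of constant-size groups with two properties. No group substantially underestimates any supermodular cost, and the groups average exactly to the true distribution. Our lower bounds borrow two devices: hiding a sample in the decision, as in [9], and restoring supermodularity by adding curvature, as in [21].

## 2 Scenario Grouping

We first construct overlapping groups, then turn them into a partition, and then treat general marginals. The section ends with the lower bounds.

### 2.1 Preliminaries

Consider
$$z^*=\min_{x\in\mathcal X}F(x),\qquad F(x)=\mathbb E f(x,\xi),$$
where $\xi$ has law $\mu$ on a product $\Xi$ of $d$ finite subsets of $\mathbb R$. Costs are finite and all minima are assumed to be attained. Write $[r]=\{1,\dots,r\}$, $\operatorname{osc}h=\max h-\min h$, and
$$R=\sup_{x\in\mathcal X}\operatorname{osc}f(x,\cdot)<\infty .$$
Deterministic first-stage costs do not contribute to $R$.

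A *grouping of size $P$* is a finite convex combination $\mu=\sum_m\alpha_m\nu_m$ of distributions, each supported on at most $P$ scenarios. It is a *partition* if the supports are disjoint, which is the case considered in [18]. For multipliers with $\sum_m\alpha_m\lambda_m=0$, a grouping $\mathcal M$ gives the bound
$$z_{\mathcal M}(\lambda)=\sum_m\alpha_m\min_{x\in\mathcal X}\{\mathbb E_{\nu_m}f(x,\cdot)+\lambda_m^\top x\}\le z^*.$$

A function $h$ on $\Xi$ is *supermodular* if $h(u\vee v)+h(u\wedge v)\ge h(u)+h(v)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This property survives averaging and fixing coordinates. It also survives coordinatewise substitutions that are all nondecreasing or all nonincreasing. Except in Proposition 8, we assume that **the coordinates of $\xi$ are independent and every $f(x,\cdot)$ is supermodular.**

Network recourse is the standard example [11]. Let the second stage be a minimum cost flow problem whose arc costs and capacities depend on $x$. Node $i$ has net demand $\xi_i$, and a root node absorbs the imbalance. Take optimal flows for $u\vee v$ and $u\wedge v$. Their difference decomposes conformally into cycles and paths from the root. Adding to the second flow the paths that end at nodes with $u_i>v_i$ gives a feasible flow for $u$. Adding the other paths and the cycles instead gives one for $v$. The total cost of the two flows is unchanged, which proves supermodularity.

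We use the following inequality of Lorentz [14]; see also [20]. If $h$ is supermodular, $Y$ has marginal quantile functions $G_1,\dots,G_d$, and $U$ is uniform on $(0,1)$, then
$$\mathbb Eh(Y)\le\mathbb Eh(G_1(U),\dots,G_d(U)).\tag{1}$$
The next lemma is a two-sided form of a sampling lemma from [6].

**Lemma 1.** *Let $h$ be supermodular and $y$ fixed. If $\Pr(Y_i<y_i)\le\delta_-$ and $\Pr(Y_i>y_i)\le\delta_+$ for all $i$, then*
$$\mathbb Eh(Y)\le h(y)+(\delta_-+\delta_+)\operatorname{osc}h .$$

*Proof.* The vector on the right of (1) equals $y$ whenever $\delta_-<U<1-\delta_+$. □

Call a distribution $\nu$ *$\delta$-conservative* for a class of functions if every $h$ in the class satisfies
$$\mathbb E_\nu h\ge\mathbb E_\mu h-\delta\operatorname{osc}h .$$
Unless stated otherwise, the class is that of all supermodular functions. If the class contains every $f(x,\cdot)$, then the subproblem of such a group has value at least $z^*-\delta R$. A grouping made of such groups therefore has gap at most $\delta R$.

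### 2.2 Balanced groups

Let $b_1,\dots,b_r$ be positive integers with sum $q$ and minimum $b$. In this subsection $\Pr(\xi_i=a)=b_a/q$ for all $i\in[d]$ and $a\in[r]$. Let $\mathcal W\subseteq[r]^q$ be the set of words in which each letter $a$ occurs exactly $b_a$ times.

A map $\sigma:[d]\to[q]$ sorts the parameters into $q$ classes. A word $v$ assigns a value to each class, giving the scenario
$$v\circ\sigma=(v_{\sigma(1)},\dots,v_{\sigma(d)}).$$
The *balanced group* $\nu_\sigma$ is the law of $v\circ\sigma$ for $v$ uniform in $\mathcal W$. It has at most $|\mathcal W|$ scenarios, whatever the value of $d$. For $r=2$ and $b_1=b_2=1$, it is an antithetic pair.

**Lemma 2.** *If $\sigma$ is uniformly random, then $v\circ\sigma$ has law $\mu$ for every fixed $v\in\mathcal W$. Hence the balanced groups, with equal weights, form a grouping. Moreover, every $\nu_\sigma$ is $b^{-1/2}$-conservative.*

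*Proof.* The values $v_{\sigma(i)}$ are independent and equal $a$ with probability $b_a/q$. This proves the first two claims.

Now fix $\sigma$ and a supermodular $h$. The function $H(v)=h(v\circ\sigma)$ is supermodular on $[r]^q$, and $\operatorname{osc}H\le\operatorname{osc}h$. Let $V\in[r]^q$ have independent coordinates with $\Pr(V_c=a)=b_a/q$.

Starting from $\xi$, replace all coordinates of class $c$ by $V_c$, one class at a time. By (1), applied conditionally on the other classes, no step decreases the expectation of $h$. Thus
$$\mathbb E_\mu h\le\mathbb EH(V).\tag{2}$$

Next we generate $V$ from a uniform $v\in\mathcal W$. Independently of $v$, draw $(N_1,\dots,N_r)$ with the multinomial law of the letter counts of $V$. For each $a$, erase $(b_a-N_a)_+$ uniformly chosen occurrences of $a$ in $v$. Fill the erased positions, in uniformly random order, with $(N_a-b_a)_+$ copies of each $a$.

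Given $N$, the resulting word has counts $N$, and its law is invariant under permutations of the positions. It therefore has the law of $V$. Given $v$, a position holding $a$ is erased with probability
$$\frac{\mathbb E(b_a-N_a)_+}{b_a}=\frac{\mathbb E|N_a-b_a|}{2b_a}\le\frac1{2\sqrt b},$$
because $N_a$ has mean $b_a$ and variance at most $b_a$. Lemma 1, applied conditionally on $v$, gives
$$\mathbb EH(V)\le\mathbb EH(v)+b^{-1/2}\operatorname{osc}h .$$
Together with (2), this proves the last claim. □

A balanced group may greatly overestimate the cost of a decision, since it makes many parameters equal. This does no harm. For any fixed decision, including an optimal one, the errors cancel on average over the groups.

### 2.3 Partitioning the scenarios

Suppose each parameter is uniform on a list of $r\ge2$ values. Repetitions are allowed, and the $r^d$ combinations count as separate scenarios. After sorting the lists, we may assume that $\mu$ is uniform on $[r]^d$.

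**Theorem 3.** *For all integers $r\ge2$ and $d,t\ge1$, there is a partition $\mathcal M$ of $[r]^d$ into groups of size at most $r^{5rt^2}$ such that*
$$z^*-z_{\mathcal M}(0)\le 9R/t$$
*for every feasible set $\mathcal X$ and every cost that is supermodular in $\xi$.*

*Proof.* We reserve a few coordinates to create many nearly interchangeable copies of each remaining scenario. We then distribute these copies among balanced groups. Put
$$q=rt^2,\quad A=(q+1)^r,\quad a=\lceil\log_r(t^3A)\rceil,\quad L=r^a,\quad s=at .$$
Since $q+1\le r^2t^2$ and $\log_2t\le t-1$, we have $a\le3t+2rt\le4rt$. Hence $q+s\le5rt^2$. If $d\le s$, use a single group. Otherwise write $[r]^d=[r]^s\times\Omega$ and $N=|\Omega|$.

*Step 1: bricks.* Split the first $s$ coordinates into $a$ blocks of length $t$. The block sums modulo $r$ divide $[r]^s$ into $L$ cells of equal size. A *brick over $\omega\in\Omega$* is a set $C\times\{\omega\}$, where $C$ is a cell. The $LN$ bricks partition the scenarios.

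Fix $x$ and define $H(\omega)=\mathbb E_yf(x,(y,\omega))-F(x)$, with $y$ uniform in $[r]^s$. Then $H$ is supermodular, has mean zero, and satisfies $\operatorname{osc}H\le R$ and $H\le R$.

Take a uniform point of a cell and resample one uniformly chosen coordinate in each block. The result is uniform on $[r]^s$. Given the starting point, each coordinate changes with probability at most $1/t$. By Lemma 1,
$$\text{the average of }f(x,\cdot)\text{ on any brick over }\omega\ \ge\ F(x)+H(\omega)-2R/t .\tag{3}$$

*Step 2: assigning bricks.* Take the balanced groups $\nu_\sigma$ on $\Omega$ with $b_1=\dots=b_r=t^2$. Let $\alpha$ be their common weight, so that $\sum_\sigma\alpha\nu_\sigma(\omega)=1/N$.

If $\sigma$ has $q'$ nonempty classes, then $\nu_\sigma$ has at most $r^{q'}$ atoms. Among the at most $A$ possible vectors of letter counts, the balanced one has the most words, so $|\mathcal W|\ge r^q/A$. Thus each atom has mass at most $r^{q-q'}/|\mathcal W|\le Ar^{-q'}$. Define
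$$D_\sigma=tr^{q'},\qquad u_\sigma(\omega)=\lfloor D_\sigma\nu_\sigma(\omega)\rfloor .$$
Then $u_\sigma(\omega)\le tA$ and $\sum_\omega u_\sigma(\omega)\ge(1-1/t)D_\sigma$.

Independently for each $\sigma$, create a Poisson number of *requests*, with mean $\alpha LN/D_\sigma$. Each asks for $u_\sigma(\omega)$ bricks over every $\omega$. The total demand $Z_\omega$ over $\omega$ has mean at most $L$ and variance at most $tAL$. Since $L\ge t^3A$,
$$\mathbb E(Z_\omega-L)_+\le\sqrt{tAL}\le L/t .$$
Meet $\min(Z_\omega,L)$ units of this demand with distinct bricks. The bricks given to one request form a group. All unassigned scenarios become singletons. Each group has at most $tr^q\cdot r^s/L\le r^{5rt^2}$ scenarios.

Let request $j$ have nominal size $D_j$ and receive $g_j$ bricks. Put
$$\Delta=\sum_j(D_j-g_j),\qquad Y=LN-\sum_jg_j .$$
We have $\mathbb E\sum_jD_j=LN$, so $\mathbb EY=\mathbb E\Delta$. Rounding down and unmet demand each contribute at most $LN/t$ to $\mathbb E\Delta$. We can therefore fix an outcome with
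$$2\Delta+Y\le6LN/t .\tag{4}$$
This choice involves neither $\mathcal X$ nor $f$.

*Step 3: the bound.* Suppose request $j$ comes from $\sigma$ and receives $g_j(\omega)\le D_j\nu_\sigma(\omega)$ bricks over $\omega$. By Lemma 2 and $H\le R$,
$$\sum_\omega g_j(\omega)H(\omega)\ge-\frac{D_jR}{t}-(D_j-g_j)R\ge-\frac{g_jR}{t}-2(D_j-g_j)R .$$
This holds for every $x$. Each brick has probability $1/(LN)$. So by (3), the group contributes at least
$$\frac{g_j(z^*-3R/t)-2(D_j-g_j)R}{LN}$$
to $z_{\mathcal M}(0)$. The singletons contribute at least $Y(z^*-R)/(LN)$. Summing and using (4) gives $z_{\mathcal M}(0)\ge z^*-9R/t$. □

### 2.4 General marginals

We now allow arbitrary finite marginals. For monotone costs we treat the nonincreasing case, since reversing all coordinates gives the other. Call $p\in(0,1/2]$ *admissible* if every parameter takes its largest value with probability at least $p$, or if $p\le1/d$.

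For $u\in[0,1)$, let $Q_i(u)$ be the largest value $a$ with $\Pr(\xi_i\ge a)>u$. Each $Q_i$ is nonincreasing. If the $U_i$ are independent and uniform, then $Q(U)=(Q_i(U_i))_i$ has law $\mu$.

**Lemma 4.** *Let $h$ be nonincreasing and supermodular, and let $p$ be admissible. Let $U'\in[0,1)^d$ have independent coordinates with $|\Pr(U_i'<u)-u|\le\gamma$ for all $i$ and $u\in[0,1]$. Then*
$$|\mathbb Eh(Q(U'))-\mathbb E_\mu h|\le(\gamma/p)\operatorname{osc}h .$$

*Proof.* Put $\xi'=Q(U')$ and $\delta=\gamma/p$. We may assume $\delta<1$. The tails $T_i(a)=\Pr(\xi_i\ge a)$ and $T_i'(a)=\Pr(\xi_i'\ge a)$ differ by at most $\gamma$.

If $p\le1/d$, replace the marginals one at a time. By monotonicity and summation by parts, each replacement changes the expectation by at most $\gamma\operatorname{osc}h$. The claim follows because $d\le1/p$.

Otherwise $T_i\ge p$ on the support, so $(1-\delta)T_i'\le T_i$ and $(1-\delta)T_i\le T_i'$. Obtain $\eta$ from $\xi'$ by resetting each coordinate to its least value, independently with probability $\delta$. Then $\eta$ is stochastically smaller than $\xi$. Monotonicity and Lemma 1 give
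$$\mathbb Eh(\xi)\le\mathbb Eh(\eta)\le\mathbb Eh(\xi')+\delta\operatorname{osc}h .$$
Exchanging $\xi$ and $\xi'$ gives the other inequality. □

**Theorem 5.** *Let $t\ge1$ be an integer and $p\in(0,1/2]$.*

*(a) If $p$ is admissible, there is a grouping of size at most $(66/p)^{t^2}$ whose groups are $(12/t)$-conservative for nonincreasing supermodular functions.*

*(b) If every value of every parameter has probability at least $p$, there is a grouping of size at most $4^{t^2\lceil\log_2(t/p)\rceil^3}$ whose groups are $(3/t)$-conservative for all supermodular functions.*

*Both groupings depend only on $\mu$, $p$ and $t$.*

*Proof.* (a) We generate each $U_i$ from random bits and draw those bits from balanced groups. Put $m=\lceil1/p\rceil$, $\gamma=1/m$ and $L=\lceil\log_2t\rceil$. Choose $J$ with $(1-\gamma)^J\le\gamma$. Divide $[0,1)$, from left to right, into intervals of lengths
$$\gamma,\ \gamma(1-\gamma),\ \dots,\ \gamma(1-\gamma)^{J-1},\ (1-\gamma)^J .$$
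Each length is at most $p$.

Given bits $B_{i1},\dots,B_{iJ}$, select the interval indexed by the first bit equal to one. If there is no such bit, select the last interval. Given further bits $D_{i1},\dots,D_{iL}$ and $V_i\in[0,1)$, let $U_i$ be the point of this interval at relative position
$$\sum_{\ell=1}^L2^{-\ell}D_{i\ell}+2^{-L}V_i .\tag{5}$$
If all these variables are independent, with $B_{ij}$ Bernoulli($\gamma$), $D_{i\ell}$ fair and $V_i$ uniform, then $Q(U)$ has law $\mu$.

To form a group, make the following choices independently:

- a uniform $V\in[0,1)^d$;
- a random balanced group for the $dJ$ bits $B$, using words with $t^2$ ones and $(m-1)t^2$ zeros;
- for each $\ell$, a random balanced group for $D_\ell=(D_{i\ell})_i$, using words with $\lceil t^22^{-\ell}\rceil$ copies of each bit.

The group consists of the scenarios $Q(U)$ for all combinations of words, with equal weights. By Lemma 2, each fixed combination yields a scenario with law $\mu$. Only finitely many groups can arise, so we obtain a grouping. Its size is at most
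$$\binom{mt^2}{t^2}4^{t^2+L}\le(16em)^{t^2}\le(66/p)^{t^2}.$$

Fix a group and a nonincreasing supermodular $h$, scaled so that $\operatorname{osc}h\le1$. We replace $B,D_1,\dots,D_L$, in this order, by independent bits. At each step we bound the increase in $\mathbb Eh(Q(U))$.

With $D$ and $V$ fixed, write $\xi(B)=Q(U)$. Then
$$\xi(B\vee B')=\xi(B)\vee\xi(B'),\qquad \xi(B\wedge B')\le\xi(B)\wedge\xi(B').$$
Since $h$ is nonincreasing and supermodular, $h(\xi(B))$ is supermodular in $B$. By Lemma 2, replacing $B$ costs at most $1/t$.

At step $\ell$, fix $V$ and the later digits. Let $H(D_\ell)$ be the expectation of $h(Q(U))$ over $B,D_1,\dots,D_{\ell-1}$, whose entries are now independent. The function $H$ is supermodular, because each $Q_i(U_i)$ is nonincreasing in $D_{i\ell}$.

For fixed $D_\ell$, the $U_i$ are independent. Each takes one point from every interval in a partition of $[0,1)$, with probability equal to the interval's length. These lengths are at most $p2^{1-\ell}$. Lemma 4 gives $|H-\mathbb E_\mu h|\le2^{1-\ell}$, so $\operatorname{osc}H\le2^{2-\ell}$. By Lemma 2, replacing $D_\ell$ costs at most $2^{2-\ell}\cdot2^{\ell/2}/t$.

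After the last step, Lemma 4 shows that the expectation is within $2^{-L}\le1/t$ of $\mathbb E_\mu h$. The total error is at most
$$\frac2t+\frac4t\sum_{\ell\ge1}2^{-\ell/2}<\frac{12}t .$$

(b) Put $L=\lceil\log_2(t/p)\rceil$ and let $U_i$ equal (5) itself. Form groups as above, omitting $B$ and using $L^2t^2$ copies of each bit for every digit. This gives a grouping of size at most $4^{L^3t^2}$.

Let $h$ be supermodular with $\operatorname{osc}h\le1$. Then $h(Q(U))$ is supermodular in each $D_\ell$ separately. By Lemma 2, replacing all digits by independent bits costs at most $L\cdot1/(Lt)=1/t$.

The resulting scenario $\xi'$ has independent coordinates, and the probability of each value is within $2^{-L}$ of its true probability. Couple each $\xi_i'$ maximally with $\xi_i$, independently over $i$. Given $\xi'$, each coordinate changes with probability at most $2^{-L}/p\le1/t$. Lemma 1 bounds the remaining error by $2/t$. □

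For $d\ge2$, the choice $p=1/d$ is always admissible. Monotone supermodular costs therefore admit groups of size $d^{O(1/\varepsilon^2)}$ with gap at most $\varepsilon R$, for all finite marginals.

### 2.5 Lower bounds on the group size

**Theorem 6.** *Let $p\in(0,1/2]$, let $P\ge1$ be an integer, and put $\rho=\log P/\log(1/p)$. There is an instance with binary first-stage variables, independent Bernoulli($p$) parameters and a nonincreasing supermodular cost such that*
$$z^*-z_{\mathcal M}(\lambda)\ge\frac{R}{4000\sqrt{17+6\rho}}>0$$
*for every grouping $\mathcal M$ of size $P$ and all multipliers $\lambda$.*

*Proof.* Put $d=\lceil(16+6\rho)/p\rceil$, $k=pd$ and $w=2\sqrt k$. Then $16+6\rho\le k\le17+6\rho$. Identify scenarios with sets $S\subseteq[d]$. A decision is a list $\mathcal A$ of $P$ such sets. Let $J$ be the set of integers in $[k-2w,k+2w]$, and define
$$\beta(S)=\max_{A\in\mathcal A}\Big(1-\frac{20|S\triangle A|}{k}\Big)_+,\qquad \chi(s)=\Big(1-\frac{(s-k)^2}{w^2}\Big)_+^2,$$
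$$\psi(s)=\frac{52}{k}\sum_{j\in J}(j-s)_+,\qquad f(\mathcal A,S)=\psi(|S|)-\chi(|S|)\beta(S).$$
Since $|J|\le9\sqrt k$ and $J\subseteq[0,2k]$, we have $R\le\psi(0)+1\le1000\sqrt k$.

*Supermodularity.* Adding an element changes $\beta$ by at most $20/k$. In absolute value, the first differences of $\chi$ are at most $2/w=k^{-1/2}$, and its second differences are at most $8/w^2=2/k$.

Let $s=|S|$, take distinct $i,j\notin S$, and write $\chi_\ell=\chi(s+\ell)$. Let $\beta_0,\beta_i,\beta_j,\beta_{ij}$ be the values of $\beta$ at $S$ with the indicated elements added. The mixed second difference of $\chi\beta$ equals
$$\chi_1(\beta_{ij}-\beta_i-\beta_j+\beta_0)+(\chi_2-\chi_1)(\beta_{ij}-\beta_0)+(\chi_2-2\chi_1+\chi_0)\beta_0 .$$
Its absolute value is at most $40/k+40/k^{3/2}+2/k\le52/k$. It vanishes unless $s+1\in J$, and then the second difference of $\psi$ is $52/k$. So all mixed second differences of $f$ are nonnegative, and $f$ is supermodular.

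*Monotonicity.* Adding an element changes $\chi\beta$ by at most $20/k+k^{-1/2}\le6/\sqrt k$. There is no change unless $s<k+w$. In that case at least $w-1\ge\sqrt k$ elements of $J$ exceed $s$, so $\psi$ decreases by at least $52/\sqrt k$. Hence $f$ is nonincreasing.

*The optimal value.* If $\chi(|S|)\beta(S)\ne0$, then $|S|\ge k/2$ and $|S\triangle A|\le k/20$ for some $A\in\mathcal A$. This implies $|A|\ge|A\cap S|\ge9k/20$ and $|A\setminus S|\le|A|/10$. For a fixed $A$ of this size, the latter event has probability at most
$$\sum_{j\le|A|/10}\binom{|A|}{j}p^{0.9|A|}\le2^{|A|/2}p^{0.9|A|}\le p^{0.4|A|}\le p^{k/6}.$$
Since $Pp^{k/6}\le p^{16/6}<1/4$, we obtain $z^*\ge\mathbb E\psi-1/4$.

*The group bound.* Each group can choose a list containing its own scenarios, which makes $\beta=1$ on the group. Also $\mathbb E\chi\ge1-2\operatorname{Var}(|S|)/w^2\ge1/2$. Hence $z_{\mathcal M}(0)\le\mathbb E\psi-1/2$. The gap is at least $1/4\ge R/(4000\sqrt k)$.

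*Multipliers.* Use variables $x=(x',x'')\in\{0,1\}^{2Pd}$, and let the bitwise sum $x'\oplus x''$ encode the list. A uniformly random encoding of any fixed list has mean $(1/2,\dots,1/2)$. Bound each group's minimum by its average over the encodings of its own list. The multiplier terms then cancel, because $\sum_m\alpha_m\lambda_m=0$. □

Taking $p=1/r$ gives an instance of the kind in Section 2.3. Theorems 3 and 6 thus determine the value of optimal grouping: **for fixed $r$ and $P\ge2$, the worst-case gap of the best partition is $\Theta(R/\sqrt{\log P})$, with or without multipliers.** In the setting of Theorem 5(a), the worst-case size needed for gap $\varepsilon R$ is $(1/p)^{\Theta(1/\varepsilon^2)}$, for all $\varepsilon$ below an absolute constant.

We next consider random groups. By this we mean either a uniformly random partition with prescribed group sizes, or groups of independent samples.

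**Theorem 7.** *Let $d\ge40$ and $P\le e^{d/16}$. There is an instance with $d$ independent fair bits, $O(Pd)$ binary first-stage variables and a nonincreasing supermodular cost with $R\le301$, such that:*

*(a) random groups of size at most $P$ leave an expected gap of at least $1/4$, even with optimal multipliers;*

*(b) with probability at least $1/2$, every minimizer of such a group's average cost has true cost at least $z^*+1/4$.*

*Proof.* Call a set of scenarios *spread* if its points are pairwise at Hamming distance at least $d/4$. The decisions are the spread sets $\mathcal A$ of at most $P$ points, together with one further decision $x_0$. With $\psi(\xi)=100(2-\sum_i\xi_i/d)^2$, put
$$f(x_0,\xi)=\psi(\xi)-\frac12,\qquad f(\mathcal A,\xi)=\psi(\xi)-\sum_{a\in\mathcal A}\Big(1-\frac{10\operatorname{dist}(\xi,a)}d\Big)_+^2 .$$

Since $d/5+2\le d/4$, at most one summand is nonzero on any two-dimensional face of the cube. In absolute value, its first differences are at most $20/d$ and its mixed second differences are at most $200/d^2$. The function $\psi$ has first differences at most $-200/d$ and mixed second differences equal to $200/d^2$. So $f$ is nonincreasing and supermodular, and $R\le301$.

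By Hoeffding's inequality, the sum has expectation at most $Pe^{-0.32d}\le1/4$. Thus $z^*=\mathbb E\psi-1/2$, and every decision other than $x_0$ costs at least $z^*+1/4$.

By the same inequality, a random group fails to be spread with probability at most $\binom P2e^{-d/8}\le1/2$. A spread group can choose itself, which makes its average cost $1/2$ lower than that of $x_0$. This proves (b). Every other group can choose $x_0$, which proves (a) for $\lambda=0$. The encoding used in Theorem 6 extends (a) to all multipliers. □

Here $K=2^d$, so the range of $P$ includes $K^{0.09}$. Taking $d$ of order $\log P$ shows that Monte Carlo sampling needs $\Omega(n/\log n)$ scenarios with $n$ first-stage variables, at a fixed accuracy relative to $R$. Theorem 3 reaches that accuracy on the same instances with groups of constant size.

**Proposition 8.** *Both standing assumptions are needed, in the following sense.*

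*(a) Let $g:\{0,1\}^2\to\mathbb R$ satisfy $\eta=g(0,1)+g(1,0)-g(0,0)-g(1,1)>0$. Let the decision be a pair $i\ne j$, with cost $g(\xi_i,\xi_j)$, where $\xi$ consists of $d$ independent fair bits. Every grouping of size $P$ has $z^*-z_{\mathcal M}(0)\ge\eta/4-2^PR/d$.*

*(b) For every $P$, there is an instance with pairwise independent fair bits and costs linear in $\xi$ for which every grouping of size $P$ has $z^*-z_{\mathcal M}(0)=R/2>0$.*

*Proof.* (a) In a given group, all but at most $2^P$ coordinates have a twin that agrees with them in every scenario. Choose $i$ uniformly, and pair it with a twin when one exists. Averaging over the groups gives
$$z_{\mathcal M}(0)\le\frac{g(0,0)+g(1,1)}2+\frac{2^PR}d=z^*-\frac\eta4+\frac{2^PR}d .$$

(b) Let $u$ be uniform in $\mathbb F_2^{P+1}$, and put $\xi_a=\langle a,u\rangle\in\{0,1\}$ for each $a\ne0$. Let decision $a$ cost $\xi_a$. Then $z^*=1/2$ and $R=1$. Any $P$ vectors have a common nonzero orthogonal vector, so every group has value zero. □

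## 3 Algorithmic Approaches

The groupings above contain exponentially many groups. To obtain a good solution or a statistical bound, it is enough to sample from them.

### 3.1 Solving a Single Group

For parameters with $r$ equally likely values, the procedure is the following.

1. Choose an integer $t\ge1$ and sort the values of each parameter.
2. Assign each parameter independently and uniformly to one of $rt^2$ classes.
3. List all ways to give each rank in $[r]$ to exactly $t^2$ classes. Each defines a scenario.
4. Solve the program with these scenarios equally weighted.

This draws a $(1/t)$-conservative group of size at most $r^{rt^2}$. For other marginals, replace Steps 1–3 by the constructions in Theorem 5.

**Proposition 9.** *Suppose all groups of a grouping are $\delta$-conservative for the functions $f(x,\cdot)$. Draw one group according to the weights. Let $\hat z$ be its optimal value, and let $\hat x$ be optimal for it within an additive error $\tau$. Then*
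$$F(\hat x)\le\hat z+\delta R+\tau\quad\text{for every draw},$$
$$z^*-\delta R\le\mathbb E\hat z\le z^*,\qquad \mathbb EF(\hat x)\le z^*+\delta R+\tau .$$

*Proof.* Conservativeness holds for all decisions at once, so it holds for $\hat x$. This gives the first inequality. The second line follows from it and from $\mathbb E\hat z=z_{\mathcal M}(0)\in[z^*-\delta R,z^*]$. □

Theorem 3 also gives a guarantee for the finite algorithm of [18], applied to the instances of Section 2.3 with finite $\mathcal X$. That algorithm increases its size limit only when its optimistic estimate of the best bound is attained. At that moment, its partition is optimal for the current limit. Its lower bound therefore comes within $9R/t$ of $z^*$ before the limit exceeds $r^{5rt^2}$.

### 3.2 Smaller Groups for Simple Recourse

Theorem 6 rules out groups of size polynomial in $1/\varepsilon$ in general. Such groups do exist for costs of the form
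$$f(x,\xi)=c(x)+\sum_j\Big[\kappa_j^+\big(T_j(x)\xi-h_j(x)\big)_++\kappa_j^-\big(h_j(x)-T_j(x)\xi\big)_+\Big],$$
with $\kappa_j^\pm\ge0$ and nonnegative row vectors $T_j(x)$, if the error is measured against
$$\Lambda=\sup_x\sum_j(\kappa_j^++\kappa_j^-)\,T_j(x)(\xi^{\max}-\xi^{\min})\ \ge R .$$
These costs are supermodular, being sums of convex functions of nonnegative linear forms. An example is assigning jobs of random length to machines with overtime and idle costs.

**Proposition 10.** *Let each parameter have $r$ equally likely values, and take $b_1=\dots=b_r=P$ in Section 2.2. Draw a uniform $\sigma$ and $P$ independent uniform words of $\mathcal W$. Form the group of the $P$ resulting scenarios. The gap of this grouping and the expected excess cost of a group minimizer are both at most*
$$4\Lambda\sqrt{\ln(4r^2P)/P}.$$

*Proof.* Let $\hat F$ be the average cost over the group. Each sampled scenario has law $\mu$, so $\mathbb E\min_x\hat F(x)\le z^*$. Both claims therefore follow from a bound on $\mathbb E\sup_x(F(x)-\hat F(x))$.

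Fix $\sigma$. By Lemma 2, $F(x)-\mathbb E_{\nu_\sigma}f(x,\cdot)\le\Lambda/\sqrt P$ for all $x$.

For a word $v$, let $z(v)$ be the vector of indicators $\mathbf 1[v_c\ge a]$, for $c\in[rP]$ and $2\le a\le r$. Up to an additive constant, $f(x,v\circ\sigma)$ is a nonnegative combination, of total weight at most $\Lambda$, of functions
$$\big(\pm(\pi^\top z(v)-\theta)\big)_+ ,$$
where $\pi$ is a probability vector and $\theta\in[0,1]$. Indeed, moving a threshold outside $[0,1]$ to the nearest endpoint changes such a function only by a constant. This class contains the zero function.

The expressions inside the positive part are convex combinations of the functions $\pm z_e$ and $\pm(z_e-1)$. There are at most $4r^2P$ of these, each bounded by one in absolute value. We apply three standard facts [4]:

- The expected largest one-sided sampling error of a class is at most twice its Rademacher average.
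- Convex combinations and a fixed 1-Lipschitz map do not increase that average.
- For $N$ functions bounded by one and $P$ samples, that average is at most $\sqrt{2\ln N/P}$.

They give
$$\mathbb E\sup_x\big(F(x)-\hat F(x)\big)\le\frac{\Lambda}{\sqrt P}+2\Lambda\sqrt{\frac{2\ln(4r^2P)}P}\le4\Lambda\sqrt{\frac{\ln(4r^2P)}P}.\qquad\square$$

Independent sampling has no such dimension-free bound, even for $f(i,\xi)=\xi_i$ with fair bits. If $d\ge2^P$, some coordinate vanishes in all $P$ samples with probability at least $1-1/e$.

## 4 Conclusion

For supermodular costs and independent parameters with a fixed number of equally likely values, the group size needed for gap $\varepsilon R$ does not grow with the problem. In the worst case it is $\exp(\Theta(1/\varepsilon^2))$, while random groups may need a size exponential in the number of parameters. The groups that achieve this are chosen without evaluating any candidate solution.

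The results concern the full product distribution rather than a small sample drawn from it in advance. General integer recourse need not be supermodular, so they do not directly cover the test instances of [18]. The constants are large, and we report no computations. It remains open whether network recourse admits dimension-free groups of size polynomial in $1/\varepsilon$.
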